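# The Sample Complexity of Planning with Geometric Horizon Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric horizon model (GHM) samples from the discounted state-visitation distribution of a policy, and so evaluates that policy at a cost independent of the effective horizon $H=1/(1-\gamma)$. We determine how much of this saving survives when the goal is to find a near-optimal policy. A one-step model requires $\Omega(H)$ samples. If the planner may sample GHMs for policies and discounts of its choice, the minimax number of samples for MDPs with $n$ state-action pairs is
$$H^{(1+o(1))/\log_2\log_n H}$$
whenever $(\log H)^2\le n\le H^{o(1)}$. GHMs therefore beat every power of the horizon, but no bound polynomial in $n$ and $\log H$ is possible. The upper bound is reward-free: samples for a small set of base policies determine the GHMs of all policies. It extends to linear mixture MDPs, with no dependence on the number of states. The lower bound allows arbitrary distributions of switching times, so geometric times already attain the optimal exponent.

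## 1. Introduction

Long horizons are a basic obstacle in model-based reinforcement learning (RL). An event of probability $1/H$ per step can decide which policy is best, and a one-step model must be sampled about $H$ times before such an event is seen. A geometric horizon model (Janner et al., 2020) covers the whole horizon in one sample. In exchange, it describes only one policy and conceals the path that was taken.

Thakoor et al. (2022) showed that the GHMs of several base policies can be composed to evaluate, and improve upon, policies that switch between them at geometric times. They placed this operation inside policy iteration, and measured its cost empirically by the total number of GHM samples used to reach an optimal policy. Farebrother et al. (2026) have since trained GHMs conditioned on both the policy and the discount, and report large gains over planning with primitive actions. The theory in these works guarantees unbiased evaluation and policy improvement, but does not bound the cost of reaching optimality.

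In this paper we determine that cost. When the size of the MDP is polylogarithmic in $H$, it is $H^{(1+o(1))/\log_2\log H}$. Our contributions are:

- *A low-degree approximation theorem.* Once a policy's GHMs are roughly known at a few shorter horizons, its long-horizon GHM is close to an explicit polynomial in the unknown dynamics, of degree independent of $H$ (Section 3).
- *An algorithm that learns the GHMs of all policies* from $\tilde O(H^{1/k}(d+1)^{O(2^k)}\varepsilon^{-2})$ samples, for any $k\ge 1$ and any linear mixture class of dimension $d$ (Section 4).
- *A matching lower bound*, which holds for arbitrary switching times that are independent of the trajectory. This addresses a question of Thakoor et al. (2022) about removing the restriction to geometric times (Section 5).
- *Applications* to zero-shot transfer and to the minimax cost of planning (Section 6).

Our bounds count samples, and the algorithm is not computationally efficient.

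## 2. Background

Consider an MDP with finite state and action spaces $\mathcal X$ and $\mathcal A$, unknown transition kernel $P$, known reward $r:\mathcal X\times\mathcal A\to[0,1]$, and discount $\gamma\in(0,1)$. Policies are stationary and Markov unless stated otherwise. We write $P^\pi$ for the state transition matrix of $\pi$, and use normalised values
$$v^\pi(x)=(1-\gamma)\,\mathbb E^\pi_x\Big[\sum_{t\ge0}\gamma^t r(X_t,A_t)\Big]\in[0,1].$$
A policy is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the optimal value at every state. For a matrix $E$, let $\|E\|_\infty=\max_x\sum_y|E(x,y)|$. Logarithms without a base are natural.

### 2.1 Geometric horizon models and their composition

The GHM of $\pi$ with discount $\beta\in[0,1)$ samples from
$$\mu^\pi_\beta(y|x,a)=(1-\beta)\sum_{t\ge1}\beta^{t-1}\,\mathbb P^\pi_{x,a}(X_t=y).$$
It is convenient to index by the horizon $h=1/(1-\beta)$ and to average out the first action, giving the stochastic matrix $K^\pi_h(x,y)=\sum_a\pi(a|x)\mu^\pi_\beta(y|x,a)$. For $c\ge1$, define
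$$R_c(M)=\sum_{t\ge1}\frac1c\Big(1-\frac1c\Big)^{t-1}M^t=M\big(cI-(c-1)M\big)^{-1}.$$
A geometric sum of independent geometric variables is geometric. This yields the composition rule used by Janner et al. (2020) and Thakoor et al. (2022):
$$K^\pi_1=P^\pi,\qquad K^\pi_{ch}=R_c(K^\pi_h).\tag{1}$$

### 2.2 Planning from model samples

**Definition 2.1.** A *GHM call* specifies $(\pi,\beta,x,a)$ and returns an independent sample from $\mu^\pi_\beta(\cdot|x,a)$. A *planner with budget $N$* is a randomised procedure that makes at most $N$ adaptively chosen calls and outputs a policy.

Taking $\beta=0$ recovers the usual generative model, whose sample complexity in our normalisation is linear in $H$ up to logarithms (Azar et al., 2013).

**Definition 2.2.** A *linear mixture class* of dimension $d\ge1$ is a known family of transition kernels $P_\theta=P_0+\sum_{j=1}^d\theta_jP_j$, for $\theta\in\Theta\subseteq\mathbb R^d$, containing the true kernel $P_{\theta^*}$.

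Such classes are standard in RL with function approximation (Ayoub et al., 2020). The set of all kernels is one, with $d=|\mathcal X|^2|\mathcal A|$. We write $K^\pi_h(\theta)$ for the matrices under $P_\theta$.

## 3. Composing models with low-degree polynomials

The one-step model is affine in $\theta$, so information about a few policies can be extrapolated linearly to all others. In contrast, $K^\pi_H(\theta)$ involves products of about $H$ transitions. Our first result removes most of this nonlinearity. It requires the following way of measuring errors.

**Definition 3.1.** For a distribution $q$ and a complex vector $e$, let $\|e\|_q^2=\sum_y|e(y)|^2/q(y)$. Here $0/0=0$, and the value is infinite if $e$ is nonzero outside the support of $q$. For a stochastic matrix $K$, let $\|E\|_K=\max_x\|E(x,\cdot)\|_{K(x,\cdot)}$.

This is the norm associated with the $\chi^2$ divergence, and $\|E\|_\infty\le\|E\|_K$ by Cauchy–Schwarz. Lengthening the horizon by a factor $c$ can multiply total variation errors by $c$. In this norm, small errors grow only by a factor of order $\sqrt c$.

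**Proposition 3.2.** Let $K$ be stochastic and $c\ge1$. Let $E$ be a complex matrix with zero row sums and $\|E\|_K\le(2c)^{-1/2}$. Then the series $R_c(K+E)$ converges, has unit row sums, and satisfies
$$\|R_c(K+E)-R_c(K)\|_{R_c(K)}\le\sqrt{2c}\,\|E\|_K.$$

We now consider a ladder of horizons $1,b,b^2,\dots$, and suppose that estimates are available on its lower rungs.

> **Theorem 3.3.** Fix a policy $\pi$, $b>1$ and $\kappa\in(0,\frac12]$. Put $M_i(\theta)=K^\pi_{b^i}(\theta)$ and $\zeta=\kappa/(4\sqrt{2b})$. From any stochastic matrices $B_0,\dots,B_{i-1}$ and any integer $j\ge0$, one can construct a matrix $p_{i,j}$ of polynomials of degree at most $2^j$ such that
> $$\|p_{i,j}(\theta)-M_i(\theta)\|_{M_i(\theta)}\le(23\sqrt b)^i\,(2\kappa)^{j+1}$$
> for every $\theta\in\Theta$ satisfying $\|B_l-M_l(\theta)\|_{M_l(\theta)}\le\zeta$ for all $l<i$.

The proof is in Appendix A. For intuition, expand Equation (1) around the estimate on the previous rung. The term of order $s$ is a product of $s$ estimation errors. When one factor is replaced by a polynomial, the other $s-1$ factors damp the resulting error, so degree $2^{j-s+1}$ suffices for each factor. Since $s\,2^{j-s+1}\le2^j$, the degree does not grow from one rung to the next.

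Each doubling of the degree gains a factor of $2\kappa$, while the whole ladder loses roughly $\sqrt H$. Estimates with accuracy about $H^{-1/(2k)}$ therefore reduce the problem to degree $O(2^k)$.

## 4. Learning all GHMs from a few base policies

A polynomial in $\theta$ is linear in the monomials of $\theta$, and these monomials are shared by all policies. The next result uses this to estimate many distributions after sampling only a few. It takes and returns error bounds in the same norm, which allows it to be applied repeatedly.

**Proposition 4.1.** Let $(q_o)_{o\in\mathcal O}$ be finitely many unknown distributions on $\mathcal X$, each of which can be sampled, and let $\phi_o:\mathcal X\to\mathbb R^D$ be known features. Suppose that some $w\in\mathbb R^D$ satisfies $\|\langle\phi_o,w\rangle-q_o\|_{q_o}\le\eta$ for all $o$, where
$$0<\eta\le\tfrac13,\qquad\bar\eta:=120D\eta\sqrt{\log(1/\eta)}\le1.$$
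Put $Z=D\lceil\log_2(4/\eta)\rceil$. Using at most $Z$ batches of $\lceil3\eta^{-2}\log(2Z/\delta)\rceil$ samples, each batch from a single $q_o$, one can output distributions $\hat q_o$ such that, with probability at least $1-\delta$,
$$\|\hat q_o-q_o\|_{q_o}\le\bar\eta\quad\text{for all }o\in\mathcal O.$$

Our algorithm alternates between Theorem 3.3 and Proposition 4.1. Its numerical parameters are given in Appendix B.2.

**Algorithm 1.** Set $L=k(k+1)$ and $b=H^{1/L}$, and fix a finite net $\Pi$ of policies.

1. For $i=0,\dots,L-1$:
   - For each $\pi\in\Pi$, build the polynomial $p^\pi_{i,k+4}$ from the earlier estimates $B^\pi_0,\dots,B^\pi_{i-1}$.
   - Apply Proposition 4.1 jointly to the rows of all the matrices $K^\pi_{b^i}$, $\pi\in\Pi$, using the coefficients of these polynomials as features. Call the resulting estimates $B^\pi_i$.
2. Return any $\hat\theta\in\Theta$ with $\|B^\pi_i-K^\pi_{b^i}(\hat\theta)\|_{K^\pi_{b^i}(\hat\theta)}\le\zeta$ for all $\pi\in\Pi$ and $i<L$. If none exists, return an arbitrary element of $\Theta$.

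The *base policies* are those for which a GHM call is actually made.

> **Theorem 4.2.** There is an absolute constant $C$ such that, for every linear mixture class of dimension $d$, every integer $k\ge1$ and all $\varepsilon,\delta\in(0,1)$, Algorithm 1 makes at most
> $$\frac{H^{1/k}\,(d+1)^{C2^k}}{\varepsilon^2}\,\log^3\frac{2H}{\varepsilon\delta}$$
> GHM calls. With probability at least $1-\delta$, the GHMs $\hat\mu$ of the returned kernel $P_{\hat\theta}$ satisfy
> $$\mathrm{TV}\big(\hat\mu^\pi_\beta(\cdot|x,a),\,\mu^\pi_\beta(\cdot|x,a)\big)\le\varepsilon$$
> simultaneously for all policies $\pi$, all $\beta\le\gamma$ and all $(x,a)$. The calls use $k(k+1)$ discounts, fixed in advance, and at most $(d+1)^{C2^k}\log(2H/\varepsilon)$ base policies.

For each fixed $k$, the cost is polynomial in $d$ and $1/\varepsilon$. No mixing, reachability or hierarchical structure is assumed.

## 5. Lower bounds for arbitrary switching times

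One might suspect that the exponent $2^k$ comes from the analysis, or from the use of geometric times. We show that it persists for a much stronger kind of model.

**Definition 5.1.** A *clock-based call* specifies a state $x$, an integer $T\ge0$ and policies $\pi_0,\dots,\pi_{T-1}$. It returns the state $X_T$ of an independent trajectory that starts at $x$ and uses $\pi_t$ at time $t$.

By drawing its arguments at random, one clock-based call can simulate a GHM call. It can also simulate the endpoint of any policy that switches between Markov policies at times independent of the trajectory.

**Example 5.2 (The forgetful counter).** Let $k\ge3$, $m=2^k$ and $q=H^{-1/(k+1)}\le2^{-(k+2)}$. The states are $0,\dots,m$. The reward is $1$ at $m$ and $0$ elsewhere. Each state $x<m$ has a secret correct action $\sigma_x\in\mathcal A$.

At each step, an independent variable $\xi\in\{0,\dots,k+1\}$ is drawn, with
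$$\mathbb P(\xi=0)=q,\qquad\mathbb P(\xi>j)=q^j\ \ (1\le j<k),\qquad\mathbb P(\xi>k)=q^{k+1}.$$
If $\xi=0$, $x<m$ and the action is $\sigma_x$, the state *advances* to $x+1$. Otherwise it is rounded down to a multiple of $2^J$, where $J=\max(\xi,1)$.

Progress by $2^j$ requires progress by $2^{j-1}$ twice, before the first half is forgotten. Under the correct actions, it occurs at rate about $q^{j+1}$. For $j<k$ it is forgotten at rate about $q^j$, so partial progress is visible only a fraction of order $q$ of the time, at every time scale. Reaching the reward, however, requires all $2^k$ secret actions.

> **Theorem 5.3.** Let $k\ge3$, $|\mathcal A|\ge2$ and $H\ge2^{(k+1)(k+2)}$. Suppose that a planner with a budget of $N$ clock-based calls returns a $\frac1{36}$-optimal policy with probability at least $\frac34$ on every MDP in Example 5.2. Then
> $$N\ge\frac14\min\Big\{\frac{H^{1/(k+1)}}{k+1},\ |\mathcal A|^{2^k}\Big\}.$$

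Independence of the stopping time from the trajectory is essential here. Option models that stop on reaching a chosen state solve the same MDPs with $O(m|\mathcal A|\log m)$ samples (Appendix C.3).

The growing number of discounts in Theorem 4.2 is also necessary.

**Proposition 5.4.** Let $H\ge2$ and $m=\lceil\log_2H\rceil$, and restrict GHM calls to $\ell$ discounts fixed in advance. A planner that returns a $\frac12$-optimal policy with probability at least $\frac34$ on all MDPs with $m+1$ states and two actions needs a budget of at least $\frac{3}{8m}H^{1/(2\ell+2)}-2$.

In particular, any method based on two fixed discounts retains a polynomial dependence on $H$.

## 6. Applications: transfer and planning

### 6.1 Transfer

Algorithm 1 does not use the reward, so its output serves every task on the same dynamics.

**Corollary 6.1.** On the event of Theorem 4.2, for every reward function with values in $[0,1]$, every optimal policy of $P_{\hat\theta}$ is $2\varepsilon$-optimal in the true MDP.

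Generalised policy improvement (Barreto et al., 2017) and its geometric extension guarantee performance relative to the base policies and their compositions. With adaptively selected base policies, Corollary 6.1 gives a guarantee relative to the optimal policy.

### 6.2 The minimax cost of planning

Let $N(n,H)$ be the least budget of GHM calls with which a $\frac1{36}$-optimal policy can be found with probability at least $\frac34$ in every MDP with at most $n$ state-action pairs.

> **Theorem 6.2.** If $H\to\infty$ and $(\log H)^2\le n\le H^{o(1)}$, then
> $$N(n,H)=H^{(1+o(1))/\log_2\log_nH}.$$
> The same formula holds for clock-based calls, and for the worst case over linear mixture classes of dimension at most $n$.

Thus no choice of switching-time distributions improves even the leading constant in the exponent.

## 7. Related work

GHMs descend from the successor representation (Dayan, 1993) and from multi-timescale models (Sutton, 1995). The closest works to ours are those of Janner et al. (2020), Thakoor et al. (2022) and Farebrother et al. (2026), which supply the models and composition rules studied here. Luo and Li (2026) compare jumpy and one-step models empirically under a fixed budget of model evaluations. To our knowledge, neither a planning bound sublinear in $H$ with polynomial dependence on $n$, nor a superpolylogarithmic lower bound, was previously known for GHM calls.

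Option models (Sutton et al., 1999) can shorten planning when suitable options are available (Silver and Ciosek, 2012). Statistical analyses typically fix the options and study the resulting semi-Markov decision process (Fruit and Lazaric, 2017; Khetarpal et al., 2021). Our results concern optimality in the original MDP, with no supplied hierarchy.

A separate line of work, prompted by Jiang and Agarwal (2018), shows that the number of *episodes* needed for learning can be logarithmic in the horizon, or independent of it (Wang et al., 2020; Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). Zhang et al. (2021) obtain polylogarithmic dependence for linear mixture MDPs. Each episode in these works reveals about $H$ transitions, whereas a GHM call reveals one state. Theorem 5.3 shows that the missing observations have a superpolylogarithmic cost.

Our proofs use several known ideas. Proposition 3.2 rests on tensorisation and data processing for the $\chi^2$ divergence. Proposition 4.1 uses barycentric spanners (Awerbuch and Kleinberg, 2008), in the spirit of extrapolation with misspecified features (Lattimore et al., 2020). Refining a model through experiments of geometrically increasing length is familiar from gate set tomography (Nielsen et al., 2021). Example 5.2 combines a combination lock with the recursive structure of the East model, in which a barrier of height $k$ permits travel over a distance of order $2^k$ (Sollich and Evans, 1999; Chung et al., 2001).

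## 8. Conclusions, limitations, and future work

We have shown that GHMs reduce the horizon dependence of planning from linear to subpolynomial, and have identified the exact leading exponent. Many discounts are needed to attain it, while non-geometric switching times cannot improve it.

There are three main limitations. First, Algorithm 1 searches over a net of policies and over subsets of states, and its constants are large. Whether the same sample bound is attainable efficiently remains open. Second, we assume exact GHMs for the chosen base policies, and do not count the cost of training them. Third, the separation from state-dependent termination is proved for one family of MDPs. Determining the minimax cost of planning with general option models is a natural next step.

---

# Appendices

- Appendix A proves the results on composition.
- Appendix B proves the estimation result and the upper bound.
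- Appendix C proves the lower bounds.
- Appendix D derives the applications.

## A. Proofs of results in Section 3

For stochastic $K$, let $V_K$ be the space of complex matrices with zero row sums and finite norm $\|\cdot\|_K$. We use Cauchy's estimates and the Schwarz lemma for holomorphic maps into this finite-dimensional normed space. Both follow from their scalar versions by applying linear functionals of norm one.

### A.1 Proof of Proposition 3.2

If the entries of a complex vector $v$ sum to one, expanding the square gives
$$\|v\|_q^2=1+\|v-q\|_q^2.\tag{2}$$
Hence $M=K+E$ satisfies $\|M\|_K^2\le\lambda:=1+\frac1{2c}$. Since $(1-\frac1c)\|M\|_\infty\le(1-\frac1c)\lambda<1$, the series $R_c$ converges and is holomorphic near $M$. The rows of $R_c(M)$ sum to one.

Write $\omega_t=\frac1c(1-\frac1c)^{t-1}$. Expand $R_c(M)(x,y)$ and $R_c(K)(x,y)$ as sums over paths from $x$ to $y$ in the support of $K$. Applying Cauchy–Schwarz for each $y$ gives
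$$\sum_y\frac{|R_c(M)(x,y)|^2}{R_c(K)(x,y)}\le\sum_{t\ge1}\omega_t\sum_{x=x_0,x_1,\dots,x_t}\ \prod_{s=1}^t\frac{|M(x_{s-1},x_s)|^2}{K(x_{s-1},x_s)}\le\sum_{t\ge1}\omega_t\lambda^t=\frac{2c+1}{c+1}\le2.$$
By (2), the map $E\mapsto R_c(K+E)-R_c(K)$ sends the ball of radius $(2c)^{-1/2}$ in $V_K$ into the unit ball of $V_{R_c(K)}$. It vanishes at zero. The Schwarz lemma, applied on each complex line through zero, gives the claim. ∎

### A.2 Proof of Theorem 3.3

Put $\rho=(2b)^{-1/2}$, so that $\zeta=\rho\kappa/4$. For a stochastic matrix $B$, let $W=(bI-(b-1)B)^{-1}$ and
$$F^B_s(G)=b(b-1)^{s-1}(WG)^sW,\qquad s\ge1.$$
Since $R_b(M)=\big(b(bI-(b-1)M)^{-1}-I\big)/(b-1)$, the matrix $F^B_s(G)$ is the coefficient of $z^s$ in the Taylor series of $z\mapsto R_b(B+zG)$.

**Lemma A.1.** Let $K$ and $B$ be stochastic, and suppose that $\Delta=K-B$ satisfies $\|\Delta\|_K\le\zeta$. Put $K^+=R_b(K)$. Then each $F^B_s$ maps $V_K$ into $V_{K^+}$, and
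$$K^+=R_b(B)+\sum_{s\ge1}F^B_s(\Delta).$$
Moreover, for $G\in V_K$ with $\|G-\Delta\|_K\le\zeta$,
$$\|F^B_s(G)-F^B_s(\Delta)\|_{K^+}\le\frac8\rho\,\kappa^{s-1}\|G-\Delta\|_K.$$

*Proof.* Let $G\in V_K$. If $|z|\,\|G\|_K\le\rho/2$, then $\|B+zG-K\|_K\le\rho$. By Proposition 3.2, $R_b(B+zG)-K^+$ then lies in the unit ball of $V_{K^+}$. Cauchy's estimates give $F^B_s(G)\in V_{K^+}$ and
$$\|F^B_s(G)\|_{K^+}\le(2\|G\|_K/\rho)^s.$$
Since $\|\Delta\|_K<\rho/2$, the Taylor series for $G=\Delta$ converges at $z=1$, which proves the expansion.

On the ball of radius $\zeta$ around $\Delta$, we have $\|G\|_K\le2\zeta$, and so $\|F^B_s(G)-F^B_s(\Delta)\|_{K^+}\le2\kappa^s$. The Schwarz lemma improves this bound to $2\kappa^s\|G-\Delta\|_K/\zeta$, as claimed. ∎

*Proof of the theorem.* For every integer $j$, put $e_i(j)=(23\sqrt b)^i(2\kappa)^{j+1}$. Note that $e_i(j)\ge1>\zeta$ when $j<0$.

Set $p_{0,j}(\theta)=P^\pi_\theta$, which is affine and exact. Given the polynomials at level $i$, define
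$$g_j=\begin{cases}p_{i,j}-B_i&\text{if }e_i(j)\le\zeta,\\0&\text{otherwise,}\end{cases}\qquad\quad p_{i+1,j}=R_b(B_i)+\sum_{s=1}^{j+1}F^{B_i}_s(g_{j+1-s}).$$
This construction does not involve the unknown parameter. The term indexed by $s$ has degree at most $s\,2^{j+1-s}\le2^j$.

Fix $\theta$ satisfying the hypothesis at levels $0,\dots,i$. Write $K=M_i(\theta)$ and $\Delta=K-B_i$. Assume inductively that, for all $j\ge0$, the matrix $p_{i,j}(\theta)-K$ lies in $V_K$ and has norm at most $e_i(j)$. In both cases of the definition of $g_j$, we then have $g_j(\theta)\in V_K$ and
$$\|g_j(\theta)-\Delta\|_K\le\min\{\zeta,e_i(j)\}\qquad\text{for all }j\in\mathbb Z.$$

By (1), $M_{i+1}(\theta)=R_b(K)=K^+$. The sum defining $p_{i+1,j}$ may be extended to all $s\ge1$, because $g_j=0$ for $j<0$. Lemma A.1 now shows that $p_{i+1,j}(\theta)-K^+\in V_{K^+}$ and
$$\|p_{i+1,j}(\theta)-K^+\|_{K^+}\le\frac8\rho\sum_{s\ge1}\kappa^{s-1}e_i(j+1-s)=\frac8\rho\,e_i(j)\sum_{s\ge1}2^{1-s}=16\sqrt{2b}\;e_i(j).$$
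This is at most $e_{i+1}(j)$, which completes the induction. ∎

## B. Proofs of results in Section 4

### B.1 Proof of Proposition 4.1

A *test* is a pair $z=(o,U)$ with $U\subseteq\mathcal X$. Put
$$f(z)=q_o(U),\qquad\phi(z)=\sum_{y\in U}\phi_o(y),\qquad s(z)=\sqrt{f(z)}+\eta.$$
By Cauchy–Schwarz, $|\langle\phi(z),w\rangle-f(z)|\le\eta\sqrt{f(z)}$.

By Bernstein's inequality, the empirical frequency of $U$ in $N$ samples from $q_o$ is within $\eta s(z)$ of $f(z)$, except with probability
$$2\exp\Big(-\frac{N\eta^2s(z)^2}{2f(z)+2\eta s(z)/3}\Big)\le2e^{-N\eta^2/3}.$$
For the stated batch size this is at most $\delta/Z$, conditionally on earlier batches. We work on the event that all batches are accurate in this sense.

**One round.** Suppose we know a function $u\ge s$ on tests. Among the vectors $\phi(z)/u(z)$, choose a basis of their span with maximal volume, indexed by tests $z_1,\dots,z_{D'}$ with $D'\le D$. By Cramer's rule,
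$$\phi(z)=\sum_l\psi_l(z)\frac{\phi(z_l)}{u(z_l)},\qquad|\psi_l(z)|\le u(z).$$
The coefficients are unique, so $\psi_l(o,U)$ is additive in $U$.

Draw one batch for each $z_l$, and let $\hat\lambda_l$ be its empirical frequency divided by $u(z_l)$. With $\lambda_l=\langle\phi(z_l),w\rangle/u(z_l)$, we have $|\hat\lambda_l-\lambda_l|\le2\eta$. Therefore $\hat f=\sum_l\psi_l\hat\lambda_l$ satisfies $|\hat f-f|\le\tau u$, where $\tau=3D\eta$.

The updated function $u^+=\sqrt{(\hat f+\tau u)_+}+\eta$ thus satisfies
$$s\le u^+\le s+\sqrt{2\tau u}\le s+\tau+u/2.$$
Starting from $u\equiv2$ and performing $\lceil\log_2(2/\eta)\rceil$ rounds, we obtain
$$s\le u\le2s+2\tau+\eta\le2\sqrt f+9D\eta.\tag{3}$$
Perform one more round with this $u$, and retain its $\psi_l$ and $\hat\lambda_l$. At most $Z$ batches have been used.

**A lower envelope.** The norm $\|\cdot\|_{q_o}$ heavily penalises mass placed where $q_o$ is small, so we estimate each probability from below. Fix $o$, and write $q=q_o$, $e=\langle\phi_o,w\rangle-q$ and $\psi_l(y)=\psi_l(o,\{y\})$. Define
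$$\underline q(y)=\Big(\sum_l\big(\psi_l(y)\hat\lambda_l-2\eta|\psi_l(y)|\big)\Big)_+.$$
Since $q+e=\sum_l\psi_l\lambda_l$, we have the pointwise bounds
$$(\underline q-q)_+\le|e|,\qquad g:=(q-\underline q)_+\le\min\Big\{q,\ |e|+4\eta\sum_l|\psi_l|\Big\}.$$

Splitting a set $U$ according to the sign of $\psi_l$ and using (3) gives $\sum_{y\in U}|\psi_l(y)|\le4\sqrt{q(U)}+18D\eta$. Consequently,
$$g(U)\le\min\big\{q(U),\ 17D\eta\sqrt{q(U)}+72D^2\eta^2\big\}\le v\sqrt{q(U)},\qquad v:=21D\eta\le1.$$
For the last inequality, use the first term of the minimum if $\sqrt{q(U)}\le v$, and the second otherwise.

Taking $U=\{y:g(y)>tq(y)\}$ shows that this set has $q$-probability at most $v^2/t^2$. Since $g\le q$,
$$\|g\|_q^2\le\int_0^12t\min\{1,v^2/t^2\}\,dt=v^2+2v^2\log(1/v).$$
It follows that $\|\underline q-q\|_q^2\le\eta^2+\|g\|_q^2\le2v^2\log(1/\eta)$. Thus $\chi:=\|\underline q-q\|_q\le\bar\eta/4\le\frac14$.

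The total mass of $\underline q$ is within $\chi$ of one. Its normalisation $\hat q$ therefore satisfies $\|\hat q-q\|_q\le2\chi/(1-\chi)\le\bar\eta$. (Outside the good event, output any distribution if the mass is zero.) ∎

### B.2 Proof of Theorem 4.2

**Parameters.** Choose a finite $\Pi$ such that every policy $\pi$ has some $\pi'\in\Pi$ with $\max_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1\le\varepsilon/(4H)$. Recall that $L=k(k+1)$ and $b=H^{1/L}$, and set
$$D=(d+1)^{2^{k+4}},\qquad\Gamma=8\cdot480^2\cdot23^LD^2,\qquad2\kappa=\frac{\varepsilon}{\Gamma H^{1/(2k+2)}},$$
$$\zeta=\frac\kappa{4\sqrt{2b}},\qquad\eta_0=\frac\zeta{120D},\qquad\eta=\frac{\eta_0}{\sqrt{2\log(1/\eta_0)}}.$$
Since $2\log(1/\eta_0)\le\eta_0^{-2}$, we have $\eta\ge\eta_0^2$. Hence
$$120D\eta\sqrt{\log(1/\eta)}\le\zeta.\tag{4}$$
Also, $\eta_0^2=23^L(2\kappa)^2/(b\Gamma)$, and
$$(2\kappa)^{k+3}\le\frac{H^{-1/2-1/(k+1)}}{\Gamma}\le\frac1{b\sqrt H\,\Gamma}.$$
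Together these give
$$23^L\sqrt H\,(2\kappa)^{k+5}\le\eta_0^2\le\eta.\tag{5}$$

**Accuracy on the ladder.** We show by induction that $\theta^*$ satisfies the constraints in step 2 of the algorithm. Suppose it does so at all levels below $i$. By Theorem 3.3 and (5), $p^\pi_{i,k+4}(\theta^*)$ is within $\eta$ of $K^\pi_{b^i}(\theta^*)$ in the norm of that matrix, for every $\pi\in\Pi$.

There are at most $D$ monomials of degree at most $2^{k+4}$. Let $w$ list their values at $\theta^*$, and let $\phi_{(\pi,x)}(y)$ list the coefficients of the $(x,y)$ entry of $p^\pi_{i,k+4}$. These features are known before level $i$ begins. A row of $K^\pi_{b^i}$ is sampled by drawing $a\sim\pi(\cdot|x)$ and making one GHM call.

Proposition 4.1 therefore applies, with failure probability $\delta/L$. By (4), it gives the constraints at level $i$. All levels succeed with probability at least $1-\delta$, and in that case both $\theta^*$ and $\hat\theta$ satisfy all the constraints.

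**All policies and horizons.** Write any $h\in[1,H]$ as $cb^i$, with $i<L$ and $1\le c\le b$. For $\pi\in\Pi$ and $\theta\in\{\theta^*,\hat\theta\}$, Proposition 3.2 gives
$$\|R_c(B^\pi_i)-K^\pi_h(\theta)\|_\infty\le\sqrt{2b}\,\zeta=\kappa/4.$$
Hence $\|K^\pi_h(\hat\theta)-K^\pi_h(\theta^*)\|_\infty\le\varepsilon/2$ for all $\pi\in\Pi$.

For stochastic $M$ and $M'$, the resolvent identity gives $R_h(M)-R_h(M')=hW(M-M')W'$. Here $W=(hI-(h-1)M)^{-1}$ is stochastic, as is its counterpart $W'$. Replacing a policy by its neighbour in $\Pi$ therefore changes $K^\pi_h$ by at most $\varepsilon/4$ under either kernel. It follows that
$$\|K^\pi_h(\hat\theta)-K^\pi_h(\theta^*)\|_\infty\le\varepsilon\qquad\text{for all }\pi\text{ and }h\in[1,H].\tag{6}$$
Taking $h=1$ and deterministic $\pi$ gives $\|P_{\hat\theta}(\cdot|x,a)-P_{\theta^*}(\cdot|x,a)\|_1\le\varepsilon$. Finally,
$$\mu^\pi_\beta(\cdot|x,a)=P(\cdot|x,a)\big((1-\beta)I+\beta K^\pi_{1/(1-\beta)}\big).$$
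The $\ell_1$ error in this distribution is thus at most $2\varepsilon$, and the total variation error is at most $\varepsilon$.

**Counting calls.** Since $\frac1L+\frac1{k+1}=\frac1k$, we have $\eta_0^{-2}\le\Gamma^3H^{1/k}\varepsilon^{-2}$. Since $L=O(2^k)$, we have $\Gamma=(d+1)^{O(2^k)}$.

With $Z=D\lceil\log_2(4/\eta)\rceil$, the algorithm uses at most $LZ\le(d+1)^{O(2^k)}\log(2H/\varepsilon)$ batches. Each batch involves one policy and $\lceil6\eta_0^{-2}\log(1/\eta_0)\log(2LZ/\delta)\rceil$ calls. Both stated bounds follow. ∎

## C. Proofs of results in Section 5

### C.1 Two properties of the counter

Write $A=|\mathcal A|$, and let $\sigma$ be uniform on $\mathcal A^m$. The *null MDP* is the counter in which every step rounds down, whatever the action.

Fix a clock-based call. Let $X$ and $Y$ be its trajectories in the counter and in the null MDP, driven by the same variables $\xi_t$, and put $J_t=\max(\xi_t,1)$. Actions are generated from independent variables $a_{t,l}\sim\pi_t(\cdot|l)$, drawn in advance for every time $t$ and state $l$. Rounding is monotone, so $X_t\ge Y_t$ for all $t$.

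**Lemma C.1.** Averaging over $\sigma$, we have $\mathbb P(X_T\ne Y_T)\le(k+1)q+A^{-m}$. If the initial state is $0$, then $\mathbb P(X_T=m)\le A^{-m}$.

*Proof.* Let $\nu(l)$ be the exponent of the largest power of two dividing $l$, with $\nu(0)=\infty$. Let $\lfloor l\rfloor_j=2^j\lfloor l/2^j\rfloor$ and $p_j=\mathbb P(J>j)$. Then $p_j=q^j$ for $0\le j<k$, and $p_k=q^{k+1}$.

Suppose $X_T\ne Y_T$. Let $s<T$ be the last time at which the trajectories agree, and put $z=X_s$ and $y=X_T$. Step $s$ must be an advance.

*The trajectory stays above $z$ after time $s$.* Otherwise, let $t+1\le T$ be the first later time with $X_{t+1}\le z$. Since $X_t>z$, we have $X_{t+1}=\lfloor z\rfloor_{J_t}$. Put $J^*=\max_{s\le u\le t}J_u$.

If $J^*>J_t$, an earlier step rounded $X$ to a multiple of $2^{J^*}$ exceeding $z$. No later step up to $t$ can take $X$ below that multiple, which is a contradiction. So $J^*=J_t$, and $Y_{t+1}=\lfloor z\rfloor_{J^*}=X_{t+1}$. This contradicts the choice of $s$. In particular, $y>z$.

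*A sequence of advances.* For $z\le l<y$, let $t_l$ be the last time up to $T$ with $X_t\le l$. Put $t_y=T$, and let $t_{z-1}+1$ be the first time at which $Y$ equals $z$. Then $t_{z-1}<t_z=s<t_{z+1}<\dots<t_y$. The trajectory advances from $l$ at time $t_l$, so
$$\xi_{t_l}=0\quad\text{and}\quad a_{t_l,l}=\sigma_l\qquad(z\le l<y).\tag{7}$$
We also claim that
$$J_t\le\nu(l)\quad\text{for }t_{l-1}<t<t_l\qquad(z\le l\le y).\tag{8}$$
For $l=z$, this holds because $Y$ remains at $z$ during those steps.

For $l>z$, we have $X_t\ge l$ on $(t_{l-1},t_l]$, and $X_{t_l}=l$. Let $l^+=l+2^{\nu(l)}$ be the next multiple of $2^{\nu(l)+1}$ above $l$. A step from a state at least $l^+$ either stays at least $l^+$, or lands on a smaller multiple of $2^{\nu(l)+1}$, which is below $l$. Hence $X_t\in[l,l^+)$ throughout $(t_{l-1},t_l]$.

This range contains no multiple of $2^{\nu(l)+1}$, but any step with $J_t>\nu(l)$ would land on one. That is immediate for a rounding step. For an advance, $J_t=1$ forces $\nu(l)=0$, so the step goes from $l$ to $l^+$. This proves (8).

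*A union bound.* Fix $z<y$, and condition on the stopping time $t_{z-1}+1$. The variables $\xi_t$ from that time onwards are still independent, with their original law. Let $l^*$ be the unique element of $\{z,\dots,y\}$ maximising $\nu$.

Because $T$ is fixed, the gaps $g_l=t_l-t_{l-1}-1$ for $l\ne l^*$ determine all the times $t_l$. For prescribed gaps, the event that (7) and (8) hold has probability at most
$$(q/A)^{y-z}\prod_{l\ne l^*}(1-p_{\nu(l)})^{g_l},$$
with $0^0=1$. Here we used that the secrets $\sigma_l$ in (7) are independent and uniform. Summing over the gaps bounds the probability of the pair $(z,y)$ by
$$(q/A)^{y-z}\prod_{l\ne l^*}p_{\nu(l)}^{-1}.\tag{9}$$

For $l\ne l^*$ we have $\nu(l)=\nu(|l-l^*|)$. Also $\sum_{i=1}^u\nu(i)=\sum_{j\ge1}\lfloor u/2^j\rfloor\le u-1$ for every $u\ge1$. Therefore $\sum_{l\ne l^*}\nu(l)\le y-z-1$.

It follows that (9) is at most $qA^{-(y-z)}$, unless the product contains $p_k$. That happens only for $(z,y)=(0,m)$, where (9) is at most $A^{-m}$.

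For a given initial state, there are at most $k+1$ possible values of $z$. Since $\sum_{i\ge1}A^{-i}\le1$, the first claim follows. If the initial state is $0$ and $X_T=m$, then $(z,y)=(0,m)$, which gives the second claim. ∎

**Lemma C.2.** A policy that plays $\sigma_x$ at each $x<m$ has value at least $\frac1{18}$ at state $0$.

*Proof.* For $0\le j\le k$, let $u_j$ be the probability of reaching $2^j$ from $0$ before the first step with $\xi>j$. Thus $u_0=q$.

Let $j\ge1$. Until the first step with $\xi\ge j$, the dynamics on $[2^{j-1},2^j)$ are a translate of those on $[0,2^{j-1})$. The probability of reaching $2^j$ before that step is therefore $u_{j-1}^2$. Otherwise, the step returns the chain to $0$, and has $\xi>j$ with probability $c_j=\mathbb P(\xi>j)/\mathbb P(\xi\ge j)$. Hence
$$u_j=u_{j-1}^2+(1-u_{j-1}^2)(1-c_j)u_j,\qquad\text{and so}\qquad\frac1{u_j}\le1+\frac{c_j}{u_{j-1}^2}.$$

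For $j<k$ we have $c_j\le q/(1-q)$. Since $q+(1-q)^{-1}\le(1-q)^{-2}$, induction gives $q/u_j\le(1-q)^{2-2^{j+1}}$ for $j<k$. As $c_k=q^2$ and $2^{k+1}q\le\frac12$, we obtain
$$1/u_k\le1+(1-q)^{-2^{k+1}}\le3.$$

Call a step with $\xi=k+1$ a *reset*. It has probability $1-\gamma$. Let $\tau$ be the hitting time of $m$ when each $\xi_t$ is conditioned not to be a reset. The actual chain first reaches $m$ at time $t$, before any reset, with probability $\gamma^t\,\mathbb P(\tau=t)$. In particular, $u_k=\mathbb E[\gamma^\tau]$.

The chain then stays at $m$ until a reset, collecting expected normalised return $\gamma^t(1-\gamma)/(1-\gamma^2)\ge\gamma^t/2$. By Jensen's inequality, the value is at least $\frac12\mathbb E[\gamma^{2\tau}]\ge\frac12u_k^2\ge\frac1{18}$. ∎

### C.2 Proof of Theorem 5.3

Run the planner on the null MDP. Its calls, and its output $\hat\pi$, are independent of $\sigma$. Couple each call with the same call in the counter, as above. If all the answers agree, the planner also outputs $\hat\pi$ in the counter. By Lemma C.1, some answer disagrees with probability at most $N((k+1)q+A^{-m})$.

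The value $v^{\hat\pi}(0)$ in the counter is the probability of being at $m$ at an independent geometric time. By Lemma C.1, its expectation is at most $A^{-m}$. By Lemma C.2, a $\frac1{36}$-optimal policy has value at least $\frac1{36}$ at $0$. Markov's inequality therefore gives
$$\tfrac34\le N\big((k+1)q+A^{-m}\big)+36A^{-m}.$$
Since $A^m\ge256$, the last term is less than $\frac14$. Hence $2N\max\{(k+1)q,A^{-m}\}\ge\frac12$, as required. ∎

### C.3 State-dependent termination

Suppose that $\sigma_0,\dots,\sigma_{l-1}$ are known. To test an action $a$ at state $l$, start at $0$, play the known actions and $a$, and stop on reaching $l+1$ or at the geometric time imposed by discounting.

If $a\ne\sigma_l$, this option never reaches $l+1$. If $a=\sigma_l$, it does so with probability at least $\mathbb E[\gamma^{2\tau}]\ge\frac19$, by the proof of Lemma C.2. Thus $O(\log m)$ samples per test recover $\sigma$ with probability at least $\frac34$.

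### C.4 Proof of Proposition 5.4

Put $R=H^{1/(2\ell+2)}$. One of the $\ell+1$ intervals $(R^{2j},R^{2j+2})$, $0\le j\le\ell$, contains no available horizon. Let $\tau=R^{2j+1}$ for this $j$, and note that $H\ge\tau R$.

Consider a ring of $m$ states with reward $1$, and an absorbing state with reward $0$. Each ring state has a uniformly random correct action out of two. At each step, a *tick* occurs with probability $1/\tau$. On a tick, the correct action moves to the next ring state, and the other action leads to absorption. Without a tick, the state is unchanged. The optimal value on the ring is $1$.

A call with horizon $h\le\tau/R$ returns its initial state except with probability at most $1/R$. Now consider a horizon $h\ge\tau R$. The geometric time is at most the time of the $m$th tick with probability at most $m\tau/h\le m/R$. Averaged over the secret actions, the probability of surviving $m$ ticks is $2^{-m}$. The call therefore returns the absorbing state except with probability at most $m/R+2^{-m}\le2m/R$. The same argument bounds the average value of any fixed policy by $2m/R$.

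Couple the planner with a run that receives these default answers, as in Appendix C.2. This gives $\frac34\le(N+2)\cdot2m/R$, which is the stated bound. ∎

## D. Proofs of results in Section 6

**Proof of Corollary 6.1.** With $r^\pi(x)=\sum_a\pi(a|x)r(x,a)$, we have $v^\pi=(1-\gamma)r^\pi+\gamma K^\pi_Hr^\pi$. By (6), every policy's value under $P_{\hat\theta}$ is within $\varepsilon$ of its true value. Applying this to an optimal policy of each kernel proves the claim. ∎

**Proof of Theorem 6.2.** Put $u=\log_nH$. The hypotheses give $u\to\infty$, $u\le\log H$ and $u=o(\sqrt n)$.

For the upper bound, we have $d\le n^2$ in both the tabular and the linear mixture settings. Apply Theorem 4.2 and Corollary 6.1 with $\varepsilon=\frac1{72}$, $\delta=\frac14$ and
$$k=\lfloor\log_2u-2\log_2\log_2u\rfloor.$$
Then $(d+1)^{C2^k}\le H^{3C/(\log_2u)^2}$, and the logarithmic factor is $H^{o(1/\log u)}$. The number of calls is therefore at most $H^{(1+o(1))/\log_2u}$.

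For the lower bound, take $k=\lfloor\log_2u\rfloor$ and $A=\lfloor n/(2^k+1)\rfloor$ in Example 5.2. These MDPs have at most $n$ state-action pairs. Their kernels are affine in the at most $n$ indicators $\mathbf 1\{\sigma_x=a\}$, so they also form a linear mixture class of dimension at most $n$.

For large $H$, we have $A\ge\sqrt n$ and $H\ge2^{(k+1)(k+2)}$. In particular, $A^{2^k}\ge n^{u/4}=H^{1/4}$. Theorem 5.3 gives
$$N\ge\frac{H^{1/(k+1)}}{4(k+1)}=H^{(1+o(1))/\log_2u}.$$
The upper bound uses only GHM calls, and the lower bound allows all clock-based calls, so the formula holds for both. ∎
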